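# Synchronization of Linearly Coupled Lipschitz Systems via Self-Tuning Event-Triggered Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of identical dynamical systems in which each node holds its diffusion term constant between its own events. We propose triggering rules that use no model of the node dynamics and no global information about the graph. Suppose that the node dynamics is globally Lipschitz and that the persistently coupled network synchronizes globally and exponentially. Then, for every choice of their parameters, the rules give exponential synchronization. The inter-event intervals of all nodes have a positive lower bound, which depends on the initial disagreement. The rules also tune themselves: asymptotically, they attain or exceed a point of the network's exact worst-case trade-off between sampling interval and convergence rate. Continuous and discrete monitoring have the same guarantees. Under discrete monitoring, a node reads the state and one extra scalar from each neighbor, at its own events only. An example shows that the asymptotic bounds are sharp.

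## I. Introduction

Diffusive coupling is a basic mechanism for synchronizing dynamical systems, and event triggering reduces the number of times the coupling must be recomputed. Lu, Han and Chen [1] introduced two triggering rules for nonlinear networks on undirected graphs and proved synchronization under a Quad condition. Their first rule uses the Quad constants and the largest Laplacian eigenvalue. Without a further assumption on the trajectory, it bounds the next inter-event interval for only one node at a time. Their second rule compares the sampling error with $ae^{-bt}$, as Seyboth et al. [2] did for integrators. It can produce exponentially many events if $b$ exceeds the synchronization rate of the network (Section IV-A).

Positive lower bounds on the inter-event intervals have been obtained in two main ways. The first is to impose a dwell time computed from a model [3]–[5], much as allowable sampling periods are computed in [6]. Liu et al. [5] point out the need to replace the global parameters of such designs by local ones. The second is to use special node dynamics. Local designs exist for single integrators [7]. For known linear agents, adaptive control laws remove the need for global graph information [8], and can also give positive minimum inter-event times [9].

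The closest predecessor of our approach is the work of Ilchmann, Ke and Logemann [10]. They adapt the single sampling period of an exponentially stable linear feedback loop until it is stabilizing.

We keep the coupling of [1] unchanged and let the *exponent of the threshold grow with the age of the held sample*. In the simplest version, node $i$, whose last event was at $t_k^i$, triggers when its sampling error reaches
$$\frac{\exp[-t\,(t-t_k^i)]}{1+t}.$$
This rule synchronizes the network under the hypotheses of [1, Theorem 1]. For globally Lipschitz node dynamics, which [1] also assumes for its inter-event bounds, we prove three further results.

1. The Quad condition and the symmetry of the graph can be replaced by global exponential synchronization of the persistently coupled network. Convergence is then exponential, and along each solution the inter-event intervals of every node are bounded below.
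2. Suppose in addition that all sampling schedules with gaps at most $h$ give the decay rate $\mu$ near synchrony, where $\mu$ is the threshold's exponent at age $h$. Then the rule attains the rate $\mu$, and its intervals are asymptotically at least $h$. The nodes need not know for which $h$ this holds.
3. The guarantees in 1 and 2 also hold under discrete monitoring.

The second result compares the rule with the true allowable sampling intervals, so it loses nothing to a conservative Lyapunov estimate. We know of no earlier model-free distributed rule with this property. The age of a sample has been used in triggers before, through timers [4] and as a factor in a model-based condition [11].

Section II treats continuous monitoring and Section III treats discrete monitoring. Section IV gives three analytic examples, and Section V concludes.

## II. Continuous-time Monitoring

Consider $m\ge2$ nodes with states $x^i\in\mathbb R^n$:
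$$\dot x^i=f(x^i)+\theta_i(t),\qquad \theta_i(t)=u_i(x(t_k^i))\quad\text{for } t_k^i\le t<t_{k+1}^i, \tag{1}$$
where $t_0^i=0$ and
$$u_i(x)=-c\sum_{j=1}^m L_{ij}\Gamma(x^j-x^i). \tag{2}$$
Here $c>0$, $\Gamma\in\mathbb R^{n\times n}$, and $L$ is any real matrix with zero row sums. Directed and signed graphs are thus allowed. The neighbors of node $i$ form the set $\mathcal N_i=\{j\ne i:L_{ij}\ne0\}$, and $k_i(t)$ is the number of its events in $(0,t]$. The persistently coupled network is
$$\dot z^i=f(z^i)+u_i(z). \tag{3}$$
Let $\varepsilon_i=\theta_i-u_i(x)$ be the sampling error, and let $F(x)$ stack the vectors $f(x^i)$. Then (1) reads
$$\dot x=F(x)+u(x)+\varepsilon. \tag{4}$$

We write $\|\cdot\|$ for the Euclidean norm and put
$$|x|=\max_i\|x^i\|,\qquad D(x)=\max_{i,j}\|x^i-x^j\|,\qquad Z(t)=D(x(t))+|\theta(t)|.$$
Synchronization means $D(x(t))\to0$. With $K=c\|\Gamma\|\max_i\sum_{j\ne i}|L_{ij}|$, we have
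$$\|u_i(x)\|\le K\max_{j\in\mathcal N_i}\|x^j-x^i\|\le KD(x)\le2K|x|.$$
A maximum or supremum over the empty set is taken to be zero.

We use two hypotheses. The first is that of [1, Theorem 1].

**(Q)** The map $f$ is continuous, and $L$ is the Laplacian of a connected undirected graph, with eigenvalues $0<\lambda_2\le\dots\le\lambda_m$. There are a positive definite $P$ and constants $\beta>0$, $\alpha<c\lambda_2$ such that the symmetric part of $P\Gamma$ is positive semidefinite and, for all $y,w$,
$$(y-w)^\top P[f(y)-f(w)-\alpha\Gamma(y-w)]\le-\beta\|y-w\|_P^2, \tag{5}$$
where $\|y\|_P^2=y^\top Py$.

**(S)** The map $f$ is globally Lipschitz with constant $\ell$. There are $M_0,\lambda>0$ such that every solution of (3) satisfies $D(z(t))\le M_0e^{-\lambda t}D(z(0))$.

Under (Q), take the Lyapunov function of [1],
$$v(x)^2=x^\top(L\otimes P)x=\sum_{i<j}|L_{ij}|\,\|x^i-x^j\|_P^2 .$$
The seminorms $v$ and $D$ are equivalent. Applying (5) on each link gives, along (4),
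$$\tfrac12\tfrac{d}{dt}v(x)^2\le-\beta v(x)^2-x^\top[(cL^2-\alpha L)\otimes P\Gamma]x+v(x)v(\varepsilon).$$
Since $cL^2-\alpha L$ is symmetric and positive semidefinite,
$$\tfrac{d}{dt}v(x)\le-\beta v(x)+v(\varepsilon)\quad\text{almost everywhere}. \tag{6}$$
In particular, for Lipschitz $f$, (Q) implies (S) with $\lambda=\beta$.

To define the rule, fix any $a>0$. Each node picks any increasing bijection $b_i:[0,\infty)\to[0,\infty)$, called its *profile*; an example is $b_i(\tau)=\tau$. Set
$$\Phi_i(t,\tau)=\frac{a}{1+t}\,e^{-b_i(\tau)t}, \tag{7}$$
$$t_{k+1}^i=\inf\big\{t>t_k^i:\ \|u_i(x(t))-u_i(x(t_k^i))\|\ge\Phi_i(t,t-t_k^i)\big\}, \tag{8}$$
with $\inf\emptyset=\infty$. A node needs only the time and its own diffusion term.

We shall compare (8) with prescribed sampling schedules. Let $\mathbf h=(h_1,\dots,h_m)$ have positive entries, the least of which is $h_{\min}$. An *$\mathbf h$-sampled solution* is a solution of (1) with two modifications:

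- The update times of node $i$ form an arbitrary locally finite subset of $(0,\infty)$ that meets every interval $(t,t+h_i]$, $t\ge0$.
- The value $\theta_i(0)$, held until the first update, is arbitrary.

This class is invariant under forward time shifts.

**Definition 1.** Let $\mu>0$ and $\Omega\subseteq\mathbb R^n$. The pair $(\mathbf h,\mu)$ is *admissible on $\Omega$* if there are $M,r>0$ such that
$$Z(t)\le Me^{-\mu t}Z(0),\qquad t\ge0, \tag{9}$$
for every $\mathbf h$-sampled solution with $Z(0)\le r$ and all $x^i(0)\in\Omega$. It is *globally admissible* if this holds with $\Omega=\mathbb R^n$ and $r=\infty$. It is *matched* if $b_i(h_i)=\mu$ for all $i$.

Admissibility is a property of the network alone. The next two lemmas are standard in kind (compare [6], [10]), and we prove the versions we need.

**Lemma 1.** Let $f$ be $\ell$-Lipschitz and put $\Lambda=(\ell+2)(1+K)$. For any locally finite update times, any $\theta(0)$, and $s\le t$,
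$$Z(t)\le(1+K)e^{\Lambda(t-s)}Z(s), \tag{10}$$
$$\|u_i(x(t))-u_i(x(s))\|\le\Lambda\int_s^tZ(\sigma)\,d\sigma. \tag{11}$$

*Proof.* We have $D(\dot x)\le\ell D(x)+2|\theta|\le(\ell+2)Z$. As $u_i$ is linear, (11) follows.

Put $Y(t)=|\theta(s)|+\max_{[s,t]}D(x)$. Each $\theta_i(t)$ either equals $\theta_i(s)$ or was sampled in $(s,t]$, so $Z\le(1+K)Y$. Hence $Y(t)\le Z(s)+\Lambda\int_s^tY$, and Gronwall's inequality gives (10). ∎

**Lemma 2.** Assume (S) and let $0<\mu<\lambda$. There is $\delta>0$ such that $(\mathbf h,\mu)$ is globally admissible whenever all $h_i\le\delta$.

*Proof.* Choose $T\ge1$ with $(1+K)M_0e^{-\lambda T}\le\frac12e^{-\mu T}$. Let $x$ be $\mathbf h$-sampled with all $h_i\le\delta\le1$. Below, $C$ denotes constants independent of $\delta$ and $x$.

By (10), $|\varepsilon|\le CZ(0)$ on $[0,\delta)$. By (10) and (11), $|\varepsilon|\le C\delta Z(0)$ on $[\delta,T]$. Let $z$ solve (3) with $z(0)=x(0)$. Since $F+u$ is Lipschitz, (4) and Gronwall's inequality give $|x(T)-z(T)|\le C\delta Z(0)$. Therefore
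$$Z(T)\le(1+K)D(x(T))+|\varepsilon(T)|\le\big(\tfrac12e^{-\mu T}+C\delta\big)Z(0).$$
For small $\delta$ this is at most $e^{-\mu T}Z(0)$. Iterating, and using (10) between multiples of $T$, gives (9). ∎

Under (S), *a matched, globally admissible pair therefore exists for all profiles*. Indeed, take $\delta$ for the rate $\lambda/2$ and set
$$\mu=\min\{\lambda/2,b_1(\delta),\dots,b_m(\delta)\},\qquad h_i=b_i^{-1}(\mu)\le\delta. \tag{12}$$

The next lemma is the main step. It shows that the error of node $i$ needs to be controlled only at ages of at least $h_i$. It also tolerates rare failures, which we will need in Section III.

Given $(\mathbf h,\mu)$ and $A>0$, call $[t_k^i,t_{k+1}^i)$ *bad* if it contains a time $t$ with
$$t-t_k^i\ge h_i\quad\text{and}\quad\|\varepsilon_i(t)\|>Ae^{-\mu t}.$$

**Lemma 3.** Let $f$ be Lipschitz, and let $x$ solve (1) on $[0,\infty)$ with locally finite events. Suppose that the bad intervals beginning in $[0,t]$ have total length at most $\phi(t)$, where $\phi(t)=o(t)$. Let $0<\nu<\mu$.

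1. If $(\mathbf h,\mu)$ is globally admissible, then $Z(t)\le C(Z(0)+A)e^{-\nu t}$. The constant $C$ depends only on the network, $\mathbf h$, $\mu$, $\nu$ and $\phi$.
2. If $(\mathbf h,\mu)$ is admissible on $\Omega$, $Z(t)\to0$, and all $x^i(t)\in\Omega$ for large $t$, then $Z(t)=O(e^{-\nu t})$.

*Proof.* To the events of node $i$, add the virtual update times $t_k^i+ph_i<t_{k+1}^i$, $p=1,2,\dots$. The resulting set $S_i$ is locally finite and meets every interval $(t,t+h_i]$.

Choose $\nu'\in(\nu,\mu)$ and $T\ge1$ with $Me^{-\mu T}\le e^{-\nu'T}$. Consider the blocks $[s,s+T]$ with $s=NT$, $N\ge N_0$. In case 1, take $N_0=0$. In case 2, take $N_0$ so large that $Z\le r$ and all $x^i\in\Omega$ from time $N_0T$ on.

Suppose first that the block meets no bad interval. Let $y$, with held terms $\vartheta$, start from $y(s)=x(s)$, $\vartheta(s)=\theta(s)$ and update node $i$ at all times in $S_i\cap(s,\infty)$. After a time shift, $y$ is $\mathbf h$-sampled, so (9) applies to it.

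Let $t$ be in the block. If $S_i\cap(s,t]$ is empty, then $\theta_i(t)=\vartheta_i(t)$. Otherwise, let $\sigma$ be its last point. Then
$$\theta_i(t)-\vartheta_i(t)=\varepsilon_i(\sigma)+u_i(x(\sigma)-y(\sigma)).$$
If $\sigma$ is a true event, then $\varepsilon_i(\sigma)=0$. If it is virtual, the sample has age at least $h_i$, so $\|\varepsilon_i(\sigma)\|\le Ae^{-\mu s}$. With $E(t)=\max_{[s,t]}|x-y|$, we obtain
$$|\theta(t)-\vartheta(t)|\le2KE(t)+Ae^{-\mu s},\qquad E(t)\le\int_s^t\big[(\ell+2K)E(t')+Ae^{-\mu s}\big]dt'.$$
By Gronwall's inequality, $E$ and $|\theta-\vartheta|$ are bounded on the block by a constant times $Ae^{-\mu s}$. Together with (9) for $y$, this yields
$$Z(s+T)\le e^{-\nu'T}Z(s)+C_1Ae^{-\mu s}. \tag{13}$$

If the block meets a bad interval, (10) gives $Z(s+T)\le Ge^{-\nu'T}Z(s)$, where $G=(1+K)e^{(\Lambda+\nu')T}$. A bad interval has length $\xi>h_{\min}$ and meets at most $\xi/T+2\le(1+2/h_{\min})\xi$ blocks. So the number $p_N$ of such blocks within $[0,NT]$ satisfies
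$$p_N\le(1+2/h_{\min})\phi(NT)=o(N).$$

Put $Y_N=e^{\nu'NT}Z(NT)$. Since $\sum_Ne^{-(\mu-\nu')NT}<\infty$, the two block estimates give
$$Y_N\le G^{p_N}(Y_{N_0}+C_2A).$$
Moreover $G^{p_N}\le C_3e^{(\nu'-\nu)NT}$. Applying (10) inside each block proves both statements. ∎

**Theorem 1.** Use rule (8) with any $a>0$ and any profiles, and write $D_0=D(x(0))$.

1. Under (Q) or (S), every solution of (1) extends to $[0,\infty)$, has finitely many events in bounded time, and synchronizes.
2. Under (S), there are $C,\nu,\tau_0>0$, depending only on the network and the profiles, such that for all $t$, $i$ and $k$,
$$D(x(t))\le C(a+D_0)e^{-\nu t},\qquad t_{k+1}^i-t_k^i\ge\frac{\tau_0\,a}{a+D_0}. \tag{14}$$

*Proof.* Suppose that the solution is defined, with locally finite events, on a bounded interval $[0,t^*)$. The rule gives $|\varepsilon(t)|\le a/(1+t)$. Under either hypothesis $y^\top Pf(y)\le C(1+\|y\|^2)$, with $P=I$ under (S). By (4), $x$ and hence $\dot x$ are bounded on $[0,t^*)$.

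Thus $\|\varepsilon_i(t)\|\le C'(t-t_k^i)$ on this interval, whereas $\Phi_i$ has a positive minimum on $[0,t^*]^2$. Events cannot accumulate at $t^*$, and the solution continues beyond it. Under (Q), synchronization now follows from (6) and $\varepsilon(t)\to0$.

Assume (S). For any matched pair and $A=a$, rule (8) produces no bad interval, because $\Phi_i(t,\tau)\le ae^{-\mu t}$ for $\tau\ge h_i$. Apply Lemma 3(1) to the pair (12) with $\nu=\mu/2$. Since $Z(0)\le(1+K)D_0$, we get $Z(t)\le Re^{-\nu t}$ with $R=C(a+D_0)$.

Any estimate $Z(t)\le Re^{-\nu t}$ bounds the intervals from below. Take $\bar\tau>0$ with $b_i(\bar\tau)<\nu$, and suppose that an interval of node $i$ has length $\tau\le\bar\tau$ and ends at time $t$. By (8) and (11),
$$\Phi_i(t,\bar\tau)\le\Phi_i(t,\tau)\le\Lambda\tau Re^{-\nu(t-\bar\tau)}.$$
Hence
$$\tau\ge\frac{a\,e^{-\nu\bar\tau}}{\Lambda R}\cdot\frac{e^{(\nu-b_i(\bar\tau))t}}{1+t}. \tag{15}$$
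The last factor has a positive infimum over $t\ge0$. Every interval either exceeds $\bar\tau$ or satisfies (15), which proves (14). ∎

The constants in (14) are crude, but they do not affect the long-run behavior.

**Theorem 2.** Assume (S) and use rule (8). Let $\Omega$ contain all $x^i(t)$ for large $t$; the choice $\Omega=\mathbb R^n$ is always allowed. For every matched pair $(\mathbf h,\mu)$ that is admissible on $\Omega$,
$$\limsup_{t\to\infty}\frac{\ln D(x(t))}{t}\le-\mu,\qquad\liminf_{k\to\infty}\,(t_{k+1}^i-t_k^i)\ge h_i, \tag{16}$$
the latter for every node with infinitely many events. In particular, $\limsup_{t\to\infty}k_i(t)/t\le1/h_i$ for all $i$.

*Proof.* The preceding proof shows that $Z(t)\to0$ and that no interval is bad for $(\mathbf h,\mu)$ with $A=a$. By Lemma 3(2), for each $\nu\in(0,\mu)$ there is $R$ with $Z(t)\le Re^{-\nu t}$. This is the first claim.

Given $0<\bar\tau<h_i$, choose $\nu\in(b_i(\bar\tau),\mu)$. The right side of (15) tends to infinity with $t$, so only finitely many intervals of node $i$ have length at most $\bar\tau$. ∎

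**Remark 1.** Take $b_i(\tau)=b\tau$ for all $i$. Let $\rho(h)$ be the supremum of the rates $\mu$ for which $((h,\dots,h),\mu)$ is admissible on $\Omega$. This nonincreasing function is the exact worst-case trade-off between sampling interval and convergence rate. By Theorem 2, (16) holds with
$$h_i=h_*:=\sup\{h:bh<\rho(h)\},\qquad\mu=bh_*.$$
So the network does at least as well as the point where the line $\mu=bh$ crosses the unknown curve $\rho$. As $b\to0$, $h_*$ tends to the maximal allowable interval $\sup\{h:\rho(h)>0\}$. By Lemma 2, every rate below $\lambda$ is attained once $b$ is large enough.

**Remark 2.** If a globally admissible pair $(\mathbf h^0,\mu^0)$ is known, one may restrict the infimum in (8) to $t\ge t_k^i+h_i^0$. The intervals are then at least $h_i^0$ for all initial states. No interval is bad for $A=a$, $\mathbf h\ge\mathbf h^0$ and $\mu\le\min_ib_i(h_i)$, and (15) is unaffected. Hence Theorem 1(2) remains valid, and so does Theorem 2 for $\mathbf h\ge\mathbf h^0$.

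The conclusion of [1] asks how the number of updates depends on the rule and the network. For rule (8), Theorem 2 gives an explicit bound.

**Corollary 1.** Assume (Q), and let $f$ have Lipschitz constant $\ell_P$ in the norm $\|\cdot\|_P$. For $b>0$, put
$$\kappa=c\lambda_m\|\Gamma\|_P,\qquad H=\ell_P+\kappa+\beta,\qquad h=\frac{\beta}{\max\{2b,4H^2\}}.$$
With $b_i(\tau)=b\tau$, rule (8) gives a convergence rate of at least $bh$, and $k_i(t)\le(1/h+o(1))t$ for every node.

*Proof.* Let $\mu=bh$, so that $\mu\le\beta/2$ and $\mu h\le1/8$. It suffices to show that $((h,\dots,h),\mu)$ is globally admissible.

Write $\|y\|_*=(\lambda_m\sum_i\|y^i\|_P^2)^{1/2}$. Then
$$v(y)\le\|y\|_*,\qquad\|u(y)\|_*\le\kappa v(y),\qquad v(F(y))\le\ell_Pv(y).$$
Along a sampled solution, for $t\ge h$, each node has updated in $(t-h,t]$. Minkowski's inequality and (4) give
$$\|\varepsilon(t)\|_*\le\int_{t-h}^t\|u(\dot x)\|_*\,ds\le\kappa\int_{t-h}^t\big[(\ell_P+\kappa)v(x)+\|\varepsilon\|_*\big]ds.$$

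Let $p(t)$ and $q(t)$ be the suprema over $s\in[0,t]$ of $e^{\mu s}v(x(s))$ and $e^{\mu s}\|\varepsilon(s)\|_*$. By (6), $p\le v(x(0))+2q/\beta$. Therefore
$$q(t)\le q(h)+\kappa he^{\mu h}\big[(\ell_P+\kappa)p(t)+q(t)\big]\le q(h)+Cv(x(0))+\tfrac12e^{1/8}q(t).$$
Lemma 1 gives $q(h)\le CZ(0)$, and $\frac12e^{1/8}<1$. So $p$ and $q$ are bounded by a constant times $Z(0)$, which implies (9). ∎

## III. Discrete-time Monitoring

Now node $i$ observes its neighbors only at its own events, and must fix $t_{k+1}^i$ at time $t_k^i$. The schemes of [1] predict the error from a model of $f$. One of them also requires neighbors to announce each new coupling term. We use neither predictions nor announcements.

Each node $j$ keeps the size of its own recent coupling terms,
$$\Theta_j(t)=\sup\{\|\theta_j(s)\|:\ \max(0,t-\sqrt t)\le s<t\}.$$
At an event, node $i$ reads $x^j$ and $\Theta_j$ from its neighbors and forms
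$$w_i(t)=\max_{j\in\mathcal N_i}\big(\|x^j(t)-x^i(t)\|+\Theta_j(t)\big).$$
It then sets
$$t_{k+1}^i=t_k^i+\max\big\{\xi\in[0,\ln(3+t_k^i)]:\ \xi\,w_i(t_k^i)\le\Phi_i(t_k^i,\xi)\big\}. \tag{17}$$

The maximum exists and is positive. For Lipschitz $f$, Lemma 1 bounds $w_i$ on bounded time intervals, so the inter-event intervals are bounded below there. Solutions therefore exist on $[0,\infty)$ without Zeno behavior.

A node can now wait too long, because a neighbor may apply a large input in the meantime. However, the node learns this from $\Theta_j$ at its next event, and then samples quickly for a long period. Such failures are therefore rare.

**Lemma 4.** Let $f$ be Lipschitz, let $(\mathbf h,\mu)$ be matched, and let $0<\mu'<\mu$. There is $C_0$, independent of $a$ and of the solution, with the following property. Under rule (17), the intervals that begin in $[0,t]$ and are bad for $(\mathbf h,\mu')$ with $A=C_0a$ have total length at most
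$$\phi(t)=m\,(1+1/h_{\min}+3\sqrt t)\ln(3+t).$$

*Proof.* Put $A_0=a/h_{\min}$. Call an inter-event interval $[\sigma,\sigma+\xi)$ of node $i$ *long* if $\xi>h_i$. Every bad interval is long. By (17), a long interval satisfies
$$w_i(\sigma)\le A_0e^{-\mu\sigma}. \tag{18}$$
Call a long interval *disturbed* if it contains a time $s$ with $\|\theta_j(s)\|>A_0e^{-\mu s}$ for some $j\in\mathcal N_i$.

On a long interval that is not disturbed, $\|\theta_i\|\le KA_0e^{-\mu\sigma}$ and $\|\theta_j\|\le A_0e^{-\mu\sigma}$ for all $j\in\mathcal N_i$. Gronwall's inequality and (18) give
$$\|x^j(t)-x^i(t)\|\le e^{\ell\xi}\big[1+(1+K)\xi\big]A_0e^{-\mu\sigma}\le A_0e^{\Lambda\xi-\mu\sigma}.$$
Since $\xi\le\ln(3+\sigma)$, it follows that
$$e^{\mu't}\|\varepsilon_i(t)\|\le2KA_0(3+\sigma)^{\Lambda+\mu'}e^{-(\mu-\mu')\sigma}.$$
Choose $C_0>0$ so that the right side is at most $C_0a$ for all $\sigma\ge0$. Then every bad interval is disturbed.

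Suppose that $[\sigma,\sigma+\xi)$ is disturbed, with $s$ and $j$ as in the definition. Any later event $t\le\sigma+\sqrt\sigma$ of node $i$ satisfies $t-\sqrt t\le\sigma\le s<t$. Hence
$$w_i(t)\ge\|\theta_j(s)\|>A_0e^{-\mu t}.$$
By (18), no long interval begins at such a $t$.

Consequently, the starting times $\sigma<\sigma'$ of two bad intervals of node $i$ satisfy $\sigma'>\sigma+\max\{h_i,\sqrt\sigma\}$. At most $1+1/h_i$ of them lie in $[0,1)$. For $\sigma\ge1$ we have $\sqrt{\sigma'}\ge\sqrt\sigma+1/3$, so at most $3\sqrt t$ lie in $[1,t]$. Each of these intervals has length at most $\ln(3+t)$. Summing over the nodes gives the bound. ∎

**Theorem 3.** Assume (S). Theorems 1 and 2 hold with rule (17) in place of rule (8). So does Corollary 1, under its additional hypotheses.

*Proof.* Let $(\mathbf h,\mu)$ be matched and let $0<\nu<\mu'<\mu$. If $(\mathbf h,\mu)$ is admissible, on $\Omega$ or globally, then so is $(\mathbf h,\mu')$. Lemma 4 verifies the condition of Lemma 3 on bad intervals for the latter pair.

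Taking the pair (12), we obtain $Z(t)\le Re^{-\nu t}$ with $R=C(a+D_0)$ and some $\nu>0$. In particular $Z(t)\to0$. For a pair as in Theorem 2, Lemma 3(2) then gives such an estimate, with some $R$, for every $\nu\in(0,\mu)$. This proves the statements on convergence.

If $Z(t)\le Re^{-\nu t}$, then $w_i(t)\le2Re^{-\nu(t-\sqrt t)}$. Take $\bar\tau>0$ with $b_i(\bar\tau)<\nu$, and consider an interval of length $\xi\le\bar\tau$ beginning at $t$. Either $\xi=\ln(3+t)$, or $\xi w_i(t)=\Phi_i(t,\xi)$. Hence
$$\xi\ge\min\left\{\ln(3+t),\ \frac{a}{2R}\cdot\frac{e^{(\nu-b_i(\bar\tau))t-\nu\sqrt t}}{1+t}\right\}.$$
The right side is at least a positive constant times $\min\{1,a/R\}$, and it tends to infinity with $t$. Using it in place of (15) proves the interval bounds in (14) and (16). The proof of Corollary 1 only verifies admissibility, so it applies unchanged. ∎

**Remark 3.** Under (17), $k_i(t)$ counts observations as well as updates. Giving up continuous observation thus costs nothing in the guarantees (16).

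## IV. Examples

### A. Continuous-time monitoring with a fixed exponent

No threshold $ae^{-bt}$ with fixed $b>0$ gives a positive minimum interval on all networks. Take two scalar nodes joined by an undirected link of weight one, with $f=0$, $\Gamma=P=1$ and $c=b/3$. Hypothesis (Q) holds with $\alpha=\beta=c$.

The nodes trigger simultaneously, and $d=x^2-x^1$ satisfies
$$\dot d=-2c\,d(t_k)=-2cd-2\varepsilon_1,\qquad|\varepsilon_1|\le ae^{-3ct}.$$
If $d_*:=d(0)-2a/c>0$, then $d(t)\ge d_*e^{-2ct}$. The next event is determined by $2c^2(t_{k+1}-t_k)d(t_k)=ae^{-3ct_{k+1}}$, so
$$t_{k+1}-t_k\le\frac{a}{2c^2d_*}\,e^{-ct_k}.$$
The number of events grows exponentially. The common lower bound stated in [1, Theorem 2(2)] therefore needs a network-dependent restriction on $b$. Theorem 1 needs no such restriction.

### B. Dependence on the initial state

The lower bound in (14) depends on $D_0$. With the information used by rule (8), some dependence on the initial state is unavoidable.

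**Proposition 1.** Consider a deterministic rule in which node $i$ decides whether $t$ is an event using only $t$ and the values $u_i(x(s))$, $s\le t$. Suppose that it synchronizes, without Zeno behavior, every network satisfying (S). Then for some network satisfying (S), the infimum of the inter-event intervals over all initial states is zero.

*Proof.* Take two nodes with states $(\zeta,y)\in\mathbb C\times\mathbb R$, with $c=1$ and $\Gamma(\zeta,y)=(\zeta,0)$. Node 1 has no neighbors and rests at the origin, and $L_{21}=-1$. The rule at node 2 thus sees only its coordinate $\zeta$.

For $\omega=1,2,\dots$, put $p_\omega=\frac12+\mathrm i\omega$ and $f_\omega(\zeta,y)=(p_\omega\zeta,-y)$. This network satisfies (S). Start node 2 at $(1,0)$. A hold of length $\tau$ multiplies $\zeta$ by
$$(1-1/p_\omega)e^{p_\omega\tau}+1/p_\omega.$$
Since $|p_\omega-1|=|p_\omega|\ge\omega$, this factor has modulus at least $e^{\tau/2}-1/\omega$, which is at least 1 for $\tau\ge2/\omega$. Synchronization therefore forces an interval shorter than $2/\omega$. Let it end at $T_\omega$, and let $\zeta_\omega$ be the trajectory on $[0,T_\omega]$, which is Lipschitz.

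Define $\psi(y)=0$ for $y\le0$, and
$$\psi(Y_\omega e^{-t})=p_\omega\zeta_\omega(t),\qquad0\le t\le T_\omega.$$
Choose the numbers $Y_\omega$ successively so large that the intervals $[Y_\omega e^{-T_\omega},Y_\omega]$ are disjoint and $\psi$, interpolated linearly in the gaps, is 1-Lipschitz.

Now let $f(\zeta,y)=(\psi(y),-y)$. Under persistent coupling, the difference of the $y$-coordinates decays as $e^{-t}$. It drives the stable linear equation for the difference of the $\zeta$-coordinates through the Lipschitz map $\psi$, so (S) holds.

Started at $(1,Y_\omega)$, node 2 follows $(\zeta_\omega(t),Y_\omega e^{-t})$ on $[0,T_\omega]$, with the same events as before. This one network therefore has, for every $\omega$, a solution with an interval shorter than $2/\omega$. ∎

### C. Performance comparison

Theorem 2 compares our rules with the worst schedule having given maximal gaps. The last example is a network on which they also match the best schedule of the same frequency.

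Take two nodes in $\mathbb R^2=\mathbb C$, with $f=0$, $c=1$, and $\Gamma$ the multiplication by $1+\mathrm i$. Node 1 has no neighbors and $L_{21}=-1$. Hypothesis (S) holds with $\lambda=1$. A hold of length $\tau$ multiplies $D$ by $|1-(1+\mathrm i)\tau|=e^{-g(\tau)}$, where
$$g(\tau)=-\tfrac12\ln(1-2\tau+2\tau^2),\qquad g''(\tau)=-\frac{4\tau(1-\tau)}{(1-2\tau+2\tau^2)^2}.$$
The function $g$ is strictly concave on $[0,1]$, increasing on $[0,\frac12]$, and negative beyond 1. The ratio $g(h)/h$ decreases strictly from 1 to $\ln2$ on $(0,\frac12]$.

**Proposition 2.** In this network, let $D_0>0$.

1. Let $0<h\le\frac12$. Every update schedule with $\limsup k_2(t)/t\le1/h$ satisfies $\liminf t^{-1}\ln D(x(t))\ge-g(h)/h$.
2. Let $b_i(\tau)=b\tau$ with $b>2\ln2$, and let $h_*\in(0,\frac12)$ solve $g(h)/h=bh$. Under either (8) or (17),
$$\lim_{t\to\infty}\frac{\ln D(x(t))}{t}=-\frac{g(h_*)}{h_*},\qquad\liminf_{k\to\infty}(t^2_{k+1}-t^2_k)=h_*.$$

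*Proof.* The tangent to $g$ at $h$ lies above $g$ on $[0,1]$ by concavity. It also does so beyond 1, where it is positive. Summing over the $k_2(t)+1$ holds that make up $[0,t]$ gives
$$\ln\frac{D_0}{D(x(t))}\le g'(h)\,t+\big[g(h)-hg'(h)\big](k_2(t)+1).$$
The bracket is nonnegative, so part 1 follows.

For $\tau\le h_*$, concavity gives $g(\tau)\ge\tau g(h_*)/h_*$. In an $(h_*,h_*)$-sampled solution, node 1 has zero input from time $h_*$ on, and node 2 updates in $(h_*,2h_*]$. Using Lemma 1 up to that update, we see that the matched pair $((h_*,h_*),g(h_*)/h_*)$ is globally admissible.

Theorems 2 and 3 now give (16), and part 1 shows that the rate is exactly $g(h_*)/h_*$. If the lower limit of the intervals exceeded $h_*$, part 1 would apply with some $h\in(h_*,\frac12]$ and give a strictly smaller rate, a contradiction. ∎

Both inequalities in (16) are therefore sharp. On this network, no schedule designed with full knowledge of the system has a better exponential rate at the same update frequency.

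## V. Conclusion

A threshold whose exponent grows with the age of the sample removes the need to tune event-triggered diffusions to the network. For globally Lipschitz nodes, global exponential synchronization under persistent coupling implies exponential synchronization under both of our rules. The inter-event intervals are bounded below in terms of the initial disagreement. In the long run, the rate and the intervals are at least those of every matched admissible pair.

The results assume identical nodes, exact measurements and no delays. It remains open whether the extra scalar in discrete monitoring can be dropped, and what form self-tuning should take under persistent noise.

## References

[1] W. Lu, Y. Han and T. Chen, "Synchronization in networks of linearly coupled dynamical systems via event-triggered diffusions," arXiv:1502.03602, 2015.

[2] G. S. Seyboth, D. V. Dimarogonas and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, pp. 245–252, 2013.

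[3] P. Tallapragada and N. Chopra, "Decentralized event-triggering for control of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 59, pp. 3312–3324, 2014.

[4] V. S. Dolk, D. P. Borgers and W. P. M. H. Heemels, "Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[5] T. Liu, M. Cao, C. De Persis and J. M. Hendrickx, "Distributed event-triggered control for asymptotic synchronization of dynamical networks," arXiv:1508.04606.

[6] D. Nešić, A. R. Teel and D. Carnevale, "Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems," *IEEE Trans. Automat. Control*, vol. 54, 2009.

[7] J. Berneburg and C. Nowzari, "Robust dynamic event-triggered coordination with a designable minimum interevent time," *IEEE Trans. Automat. Control*, vol. 66, 2021.

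[8] B. Cheng and Z. Li, "Fully distributed event-triggered protocols for linear multi-agent networks," arXiv:1807.05326.

[9] Y.-Y. Qian and Y. Wan, "Design of distributed adaptive event-triggered consensus control strategies with positive minimum inter-event times," *Automatica*, vol. 133, 2021.

[10] A. Ilchmann, Z. Ke and H. Logemann, "Indirect sampled-data control with sampling period adaptation," *Int. J. Control*, vol. 84, pp. 424–431, 2011.

[11] L. Zhu and Z. Chen, "A sampling control framework and applications to robust and adaptive control," arXiv:2204.13855.
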